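\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}

\title{\bf Solving the minimum free energy randomized design: one temperature and a sharp covariance formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum free energy randomized design weighs covariate imbalance against two entropies, each with its own temperature. It has been known only as the solution of a self-consistent equation over exponentially many allocations. We solve this equation, with a sharp error bound, for every quadratic imbalance measure and arbitrary fixed covariates, whenever the temperature exceeds an explicit threshold. The two temperatures act through $T=2T_1+T_2$. The covariance matrix of the optimal design agrees with the solution of an $n\times n$ convex program up to a factor $1+O(h^2T_2/T)$ in every direction, where $h$ is the largest ridge leverage. This yields explicit allocation probabilities, a two-sided formula for the mean squared error, and a Berry--Esseen bound, all without an outcome model. The worst-case variance inflation is at most $1+h+O(h^2)$, which improves on the guarantee of the Gram--Schmidt Walk design under stringent balance. Examples show that the error term and the threshold are both of optimal order. Below the threshold, the optimal design can make the difference in means inconsistent.
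\end{abstract}

\section{Introduction}

An experimenter who balances covariates gains precision when they predict the outcome, and may lose precision when they do not. Both effects are determined by the covariance matrix of the allocation vector. To know what a design achieves, one needs to know this matrix.

Complete randomization (CR) has an isotropic covariance matrix and is minimax \citep{wu}. Rerandomization was analysed under normality by \citet{morgan}, and asymptotically by \citet{li} and \citet{wang}. The finite-sample benchmark for arbitrary covariates is the Gram--Schmidt Walk design \citep[GSW,][]{harshaw}, whose covariance matrix has an upper bound of ridge type. A central limit theorem for GSW is given by \citet{chatterjee}.

\citet{chen} proposed to select the design by minimizing a free energy. Their main result (their Theorem~3) states that the minimizer, called MFER, is unique and is a Gibbs law whose exponent contains the inverse of its own covariance matrix. The result leaves that matrix undetermined. Accordingly, their risk bounds involve its unknown eigenvalues, and their variance reduction theorem assumes normality and additive effects.

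Gibbs laws of this kind are Ising models. An approximate formula for their covariance is predicted by the adaptive Thouless--Anderson--Palmer approximation \citep{opper}, and a related log-determinant relaxation is due to \citet{wainwright}. Much of the rigorous theory for general interaction matrices requires a spectrum of width less than one \citep{bauerschmidt,montanari}, which rules out stringent balance. The closest result we know is that of \citet{mikulincer}. They approximate the covariance in operator norm, under any external field, for a negative interaction of rank one and strength $\beta\le n^{1-\epsilon}$, with error $\beta/n$ up to logarithms. For MFER the interaction can have any rank, the group sizes are fixed, and the interaction is itself an unknown.

\textbf{Our contributions.} First, we replace the implicit description of MFER by a formula for its covariance matrix and its free energy (Theorem~\ref{thm:main}). The error is quadratic in the leverage, has no other dependence on the number of covariates, and is uniform in the ratio of the temperatures. Second, we show that a Gibbs law with one temperature and no self-consistency reproduces MFER (Theorem~\ref{thm:gibbs}). Third, we determine the mean squared error (MSE) for all potential outcomes and prove a normal approximation (Theorems~\ref{thm:mse} and~\ref{thm:be}). Finally, we show that neither the error term nor the temperature range can be improved in order (Theorem~\ref{thm:sharp}). All proofs are in Sections~S.1--S.5.

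\section{Problem setups}

\subsection{Potential outcomes and allocations}

Let $n$ be even, and let unit $i$ have fixed potential outcomes $Y_i(1)$ and $Y_i(0)$. Half of the units are treated. We code the allocation $W\in\{0,1\}^n$ by $z=2W-\bone$, which ranges over $\mathcal Z=\{z\in\{-1,1\}^n:\bone^\T z=0\}$. A strategy $\bpi$ is a probability measure on $\mathcal Z$, and $\Sigma(\bpi)=\E_{\bpi}(zz^\T)$.

Put $\Pi=I-\bone\bone^\T/n$ and $y=\Pi\{\bm Y(1)+\bm Y(0)\}/2$. The difference in means $\hat\tau$ and the average treatment effect $\tau$ satisfy
\begin{equation}\label{eq:mse}
\hat\tau-\tau=\frac2n z^\T y,\qquad
\E_{\bpi}\{(\hat\tau-\tau)^2\}=\frac4{n^2}\,y^\T\Sigma(\bpi)y .
\end{equation}
The largest eigenvalue of $\Sigma(\bpi)$ therefore measures the least favourable MSE. It equals $n/(n-1)$ under CR.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the Loewner order and $\dagger$ for the Moore--Penrose inverse. The determinant of a symmetric matrix that annihilates $\bone$ is taken on $\bone^\perp$. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants, and $O(\cdot)$ bounds a matrix in operator norm.

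\subsection{Covariate balancing}

We consider the imbalance measures
\[
\mathcal D(W)=\tfrac12z^\T Az,\qquad A\succeq0,\quad A\bone=0 .
\]
This is the class for which \citet{chen} implement MFER, and it contains the Euclidean, Mahalanobis and kernel criteria. The condition $A\bone=0$ is no restriction, since $A$ and $\Pi A\Pi$ give the same measure. The Mahalanobis distance has $A=2(n-1)H/n$, where $H$ is the rank-$p$ projection onto the centred covariates.

\section{The free energy criterion}

For $T_1\ge0$ and $T_2>0$, MFER is the minimizer $\bpi^*$ of the surrogate free energy
\begin{equation}\label{eq:F}
F(\bpi)=\E_{\bpi}\{\mathcal D(W)\}-T_1\log\det\{\Sigma(\bpi)/n\}-T_2H_{\rm alloc}(\bpi),
\end{equation}
where $H_{\rm alloc}$ is the Shannon entropy. Write $\Sigma_*=\Sigma(\bpi^*)$. The equation of \citet{chen} reads
\begin{equation}\label{eq:self}
\bpi^*(z)\propto\exp\Big\{-\frac{\mathcal D(W)}{T_2}+\frac{T_1}{T_2}z^\T\Sigma_*^\dagger z\Big\}.
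\end{equation}

The entropy of a Gaussian vector is half of a log-determinant, up to a constant. This suggests the parameters
\[
T=2T_1+T_2,\qquad \rho=T_2/T\in(0,1],\qquad K=A/T,
\]
and the following Gaussian counterpart of \eqref{eq:F}.

\begin{definition}\label{def:gamma}
Let $\Gamma$ be the minimizer of $\tr(K\Sigma)-\log\det\Sigma$ over all $\Sigma\succeq0$ with $\Sigma\bone=0$ and unit diagonal.
\end{definition}

This is a strictly convex program in which no allocation appears. By the Lagrange conditions, $\Gamma$ is the unique feasible matrix of rank $n-1$ such that
\begin{equation}\label{eq:gamma}
\Gamma^\dagger=K+\Pi\Lambda\Pi\quad\text{for some diagonal }\Lambda .
\end{equation}

Two quantities describe the influence of a single unit:
\[
a=\frac1n+\max_iK_{ii},\qquad h=\max_ih_i,\quad\text{where}\quad h_i=\frac1n+\{K(I+K)^{-1}\}_{ii}.
\]
Here $h_i$ is the leverage of unit $i$ in a ridge regression with kernel matrix $K$ and a free intercept. Always $1/n\le h\le a$, and $h$ is much smaller than $a$ when the nonzero eigenvalues of $K$ are large and $a\gg1/n$.

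For symmetric $B$ with $B\bone=0$, let $\bpi_B(z)\propto\exp(-z^\T Bz/2)$ on $\mathcal Z$, and $\Sigma_B=\Sigma(\bpi_B)$. This matrix has rank $n-1$ because $\bpi_B$ has full support. We use \eqref{eq:self} in the following form.

\begin{lemma}\label{lem:cert}
If $\rho B+(1-\rho)\Sigma_B^\dagger=K+\Pi D\Pi$ for a diagonal matrix $D$, then $\bpi_B$ is the unique minimizer of $F$.
\end{lemma}

\section{The optimal design and its implementation}

\subsection{Solution of the self-consistent equation}

Our only assumption is
\begin{equation}\label{eq:cond}
a\log n\le c_0,
\end{equation}
where $c_0>0$ is a sufficiently small absolute constant. For large $n$, it asks that $T$ be at least a constant multiple of $\max_iA_{ii}\log n$. It does not restrict the rank of $A$ or the ratio $T_1/T_2$, and it allows $\|K\|$ to be of order $n/\log n$.

\begin{theorem}\label{thm:main}
Under \eqref{eq:cond}, the following statements hold.
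\begin{enumerate}[(1)]
\item $\|\Sigma_*^\dagger-\Gamma^\dagger\|\le C\rho h^2$, and
\[
(1-C\rho h^2)\,\Gamma\preceq\Sigma_*\preceq(1+C\rho h^2)\,\Gamma .
\]
\item $\Sigma_*^\dagger=K+\Pi\,\diag(1-h_1,\ldots,1-h_n)\,\Pi+O(h^2)$.
\item Let $F_0$ be the value under CR of the two entropy terms in \eqref{eq:F}, signs included. Then
\[
F(\bpi^*)-F_0=\{1+O(\rho h^2)\}\,\frac T2\Big\{\tr(K\Gamma)-\log\det\Gamma+(n-1)\log\frac n{n-1}\Big\}.
\]
\end{enumerate}
\end{theorem}

The covariance error in (1) is relative, so the formula stays accurate in the balanced directions, where the variance is small. The error also vanishes as $T_2\to0$ with $T$ fixed, although both terms in the exponent of \eqref{eq:self} then diverge.

The proof writes the characteristic function of $\bpi_B$ as a Gaussian integral of a product of cosines. This integrand changes sign, and its mean can be exponentially small in the rank of $B$. We show that the region containing the sign changes is negligible relative to the whole integral. What remains is log-concave, and it determines $\Sigma_B^\dagger$ up to $O(h^2)$. A fixed point argument then solves \eqref{eq:self}.

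\subsection{Explicit allocation probabilities}

The strategy $\bpi_K(z)\propto\exp\{-\mathcal D(W)/(2T_1+T_2)\}$ involves no unknown matrix.

\begin{theorem}\label{thm:gibbs}
Under \eqref{eq:cond}, $\bpi^*=\bpi_B$ for some $B$ with $\|B-K\|\le Ch^2$. Moreover,
\[
(1-Ch^2)\Sigma_K\preceq\Sigma_*\preceq(1+Ch^2)\Sigma_K,\qquad
\KL(\bpi^*\|\bpi_K)+\KL(\bpi_K\|\bpi^*)\le Cnh^5,
\]
where $\KL$ is the Kullback--Leibler divergence.
\end{theorem}

The algorithm of \citet{chen} first optimizes over a polytope with exponentially many vertices, and then runs a swap chain. By Theorem~\ref{thm:gibbs}, one may omit the first step and run the chain with target $\bpi_K$. Every MSE then changes by a factor $1+O(h^2)$. If $h=O(p/n)$ and $p=o(n^{4/5})$, the two strategies also merge in total variation. We make no claim about the mixing time of the chain.

\section{Precision of the estimated treatment effect}

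Let $\mathcal L(y)=y^\T(I+K)^{-1}y$. This equals $\min_v\{\|y-K^{1/2}v\|^2+\|v\|^2\}$, the ridge loss of $y$.

\begin{theorem}\label{thm:mse}
Under \eqref{eq:cond}, the following statements hold.
\begin{enumerate}[(1)]
\item $\Sigma_*\preceq\{K+(1-h-Ch^2)I\}^{-1}$, and for all potential outcomes,
\[
(1-Ch^2)\,\mathcal L(y)\le\frac{n^2}4\,\E_{\bpi^*}\{(\hat\tau-\tau)^2\}\le(1+h+Ch^2)\,\mathcal L(y).
\]
In particular, $\|\Sigma_*\|\le1+h+Ch^2$.
\item For the Mahalanobis distance, $K=\beta H$ with $\beta=2(n-1)/(nT)$. If $y\ne0$ and $R_0^2=\|Hy\|^2/\|y\|^2$, the ratio of the MSE under MFER to that under CR is
\[
\{1+O(h)\}\Big(1-\frac\beta{1+\beta}R_0^2\Big).
\]
If $\beta\ge1$, every strategy $\bpi$ whose expected imbalance is at most that of MFER has $\|\Sigma(\bpi)\|\ge1+n^{-1}\sum_ih_i-2h^2$.
\end{enumerate}
\end{theorem}

Part (2) gives the variance reduction without the normality and additivity assumed in Theorem~8 of \citet{chen}. It also shows that, for equal leverages and $\beta\ge1$, MFER is within $O(h^2)$ of the best worst-case variance inflation available at its level of balance.

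\begin{remark}
For a covariate matrix $X$ with largest row norm $\xi$, GSW with parameter $\phi$ satisfies $\cov(z)\preceq\{\phi I+(1-\phi)\xi^{-2}XX^\T\}^{-1}$ \citep{harshaw}. When the second term is tuned to equal $K$, the bound is $\{K+(1-\max_iK_{ii})I\}^{-1}$. Theorem~\ref{thm:mse} replaces $\max_iK_{ii}$ by $h+O(h^2)$, adds a lower bound, and keeps the groups of equal size. For the Mahalanobis distance with $\ell=\max_iH_{ii}$,
\[
\max_iK_{ii}=\beta\ell,\qquad h=\frac1n+\frac{\beta\ell}{1+\beta}.
\]
Thus the guaranteed excess worst-case variance is about $\beta\ell$ for GSW, and is $O(\ell)$ for MFER, for all $\beta$ up to order $1/(\ell\log n)$. This is a comparison of guarantees. We do not claim that GSW attains its bound.
\end{remark}

The next result concerns the law of the estimator. Let $e=(I+K)^{-1}y$ be the ridge residual, and let $\Phi$ be the standard normal distribution function.

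\begin{theorem}\label{thm:be}
Assume \eqref{eq:cond} and $y\neq0$, and let $\sigma^2=4y^\T\Sigma_*y/n^2$. Then
\[
\sup_x\big|\mathrm{pr}_{\bpi^*}(\hat\tau-\tau\le\sigma x)-\Phi(x)\big|\le C\Big(\frac{\max_i|e_i|}{\|e\|}+\sqrt a\Big).
\]
\end{theorem}

Under additive effects, the interval in Section~7 of \citet{chen} covers $\tau$ exactly when $|\hat\tau-\tau|\le\sigma\Phi^{-1}(1-\alpha/2)$. Under \eqref{eq:cond}, it therefore has the nominal asymptotic coverage whenever $\max_i|e_i|/\|e\|\to0$.

\section{Sharpness of the solution}

\begin{theorem}\label{thm:sharp}
Let $\rho\in(0,1]$ be arbitrary.
\begin{enumerate}[(1)]
\item If $K=vv^\T/n$ with $v\in\mathcal Z$, then $\|\Sigma_*^\dagger-\Gamma^\dagger\|\ge\rho h^2/5$ for all large $n$.
\item There is an absolute constant $C_2$ with the following property. Let $0<b\le1/64$, let $k\ge C_2\rho^{-1}\exp(10/b)$ be odd, let $N\ge k^2$, and put $n=2Nk$. Then there is $K\succeq0$ with $K\bone=0$ and $a\le130b$ for which $\Sigma_*$ has an eigenvector in $\mathcal Z$ with eigenvalue at least $n/(8k^2)$.
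\end{enumerate}
\end{theorem}

By (1), a single binary covariate already produces an error of the order stated in Theorem~\ref{thm:main}. In (2), fix $b$ and $k$, let $N\to\infty$, and take $y$ to be the eigenvector. The outcomes are bounded and $a$ is as small as we please, yet the MSE stays above $1/(2k^2)$. The GSW bound for the same $K$ gives an MSE of order $1/n$.

Alternatively, fix an integer $L\ge2$, take $N=k^L$ and $b=10/\log(\rho k/C_2)$, and let $k\to\infty$. Then eventually
\[
a\log n\le CL,\qquad \|\Sigma_*\|\ge n^{1-2/(L+1)}/8 .
\]
Hence $c_0$ in \eqref{eq:cond} cannot be replaced by a large constant, for any fixed ratio $T_1/T_2$. This is a statement about the worst imbalance measure, and particular covariates may permit lower temperatures. We have not optimized the constants.

\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\section*{Supplementary material: proofs}

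We use two standard inequalities.
\begin{itemize}
\item \emph{Pr\'ekopa--Leindler} \citep{prekopa}. If nonnegative measurable functions on $\mathbb R^n$ satisfy $f_0\{(u+v)/2\}\ge\{f_1(u)f_2(v)\}^{1/2}$ for all $u,v$, then $\int f_0\ge(\int f_1\int f_2)^{1/2}$.
\item \emph{Brascamp--Lieb} \citep{brascamp}. Under a density proportional to $e^{-U}$ with $\nabla^2U\succeq M^{-1}\succ0$, one has $\var(f)\le\E(\nabla f^\T M\nabla f)$.
\end{itemize}
Since $a\ge1/n$, a small $c_0$ makes $n$ large and $a$ small. We use this without further comment.

\section{Reduction to a log-concave integral}\label{sec:red}

In this section and the next, $B$ is any symmetric matrix that annihilates $\bone$, is positive definite on $\bone^\perp$, and has $\max_iB_{ii}\le2a$, where $a\ge1/n$ satisfies \eqref{eq:cond}. Put $Q=B^\dagger$ and $d\mu=\exp(-u^\T Qu/2)\,du$ on $\mathbb R^n$. Write $u=g+s\bone$ with $g=\Pi u$.

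Let $V$ be the even function with $V(0)=0$ and $V''(x)=\sec^2\{\min(|x|,\pi/4)\}$. Then $e^{-V(x)}=\cos x$ for $|x|\le\pi/4$, and for all real $x$,
\begin{equation}\label{eq:V}
0\le V''(x)-1\le\min(1,2x^2),\qquad V''(x)=1+x^2+O(x^4).
\end{equation}
For $y\in\mathbb R^n$, define
\[
Z(y)=\int_{|s|\le\pi/2}\prod_i\cos(u_i+y_i)\,d\mu,\qquad
\tilde Z(y)=\int_{\mathbb R^n}\prod_ie^{-V(u_i+y_i)}\,d\mu .
\]
Expand the product of cosines as $2^{-n}\sum_{z\in\{-1,1\}^n}e^{\ii z^\T(u+y)}$. Since $\bone^\T z$ is even, the integral over $s$ removes all $z\notin\mathcal Z$. The integral over $g$ gives a constant multiple of $e^{-z^\T Bz/2}$. We obtain the Hubbard--Stratonovich representation
\begin{equation}\label{eq:HS}
\E_{\bpi_B}(e^{\ii y^\T z})=Z(y)/Z(0).
\end{equation}
Put $\delta=\pi/20$, $\Omega=\{u:\|g\|_\infty\le\delta,\ |s|\le2\delta\}$ and $Z_\Omega=\int_\Omega\prod_i\cos u_i\,d\mu$.

\begin{lemma}\label{lem:tail}
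Let $y\perp\bone$ with $\|y\|_\infty\le\delta/2$, and let $J$ be a set of at most two indices. Then
\[
\int_{\{|s|\le\pi/2\}\setminus\Omega}\prod_{i\notin J}|\cos(u_i+y_i)|\,d\mu
+\int_{\mathbb R^n\setminus\Omega}\prod_ie^{-V(u_i+y_i)}\,d\mu\le n^{-20}Z_\Omega .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: convex cells.} We adapt the counting argument for the perceptron \citep{novikoff}. Given $g\perp\bone$, start from $v=0$. While $\|g-v\|_\infty>\delta$, take the least $i$ with $|g_i-v_i|>\delta$, let $\omega$ be the sign of $g_i-v_i$, record $(i,\omega)$, and add $\omega\delta/(2a)$ times the $i$th column of $B$ to $v$. Since $QB=\Pi$ and $g-v\perp\bone$, this lowers $(g-v)^\T Q(g-v)$ by
\[
\frac\delta a|g_i-v_i|-\frac{\delta^2}{4a^2}B_{ii}\ge\frac{\delta^2}{2a}.
\]
The procedure therefore stops, and a record of length $k$ implies $g^\T Qg\ge k\delta^2/(2a)$. There are at most $(2n)^k$ records of length $k$. A record determines all the iterates $v$, so the set of $g$ with that record is defined by linear inequalities and is convex. All its points are within $\delta$ of the last iterate in the maximum norm.

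A cell of type $(k,j)$, with $j\in\mathbb Z$, consists of the $u$ for which $g$ has a given record of length $k$ and $|s-4\delta j|\le2\delta$. The cells cover $\mathbb R^n$, those with $|j|\le2$ cover $\{|s|\le\pi/2\}$, and $\Omega$ is the only cell of type $(0,0)$. If $u,u'$ lie in a cell $P$, then
\[
x=(u-u')/2\in\Omega,\qquad w=(u+u')/2\in P .
\]

\emph{Step 2: the integral over one cell.} Let $f$ be either of the two products in the statement, and suppose that $\{f(u)f(u')\}^{1/2}\le\kappa_P\prod_i\cos x_i$ for all $u,u'\in P$. We have $u^\T Qu+u'^\T Qu'=2x^\T Qx+2w^\T Qw$ and $w^\T Qw\ge k\delta^2/(2a)$. Apply the Pr\'ekopa--Leindler inequality with $f_1(u)=1_P(u)f(u)e^{-u^\T Qu/2}$ and $f_2(u)=f_1(-u)$. It gives
\begin{equation}\label{eq:cell}
\int_Pf\,d\mu\le\kappa_P\,e^{-k\delta^2/(4a)}Z_\Omega .
\end{equation}

Put $t=w+y$. As $|x_i|\le3\delta$, we have $\cos^2x_i\ge3/4$, and so
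\[
|\cos(t_i+x_i)\cos(t_i-x_i)|=|\cos^2x_i-\sin^2t_i|\le\cos^2x_i\,\max(\cos^2t_i,1/3).
\]
For the first product we may thus take $\kappa_P=2$, the factor $2$ accounting for the indices in $J$. If $k=0$ and $|j|\in\{1,2\}$, then $\delta/2\le|t_i|\le12\delta$ for all $i$, and we may take $\kappa_P=2\cos^{n-2}(\delta/2)$.

For the second product, $V$ is even and $V''\ge1$, so $V(t_i+x_i)+V(t_i-x_i)\ge2V(x_i)+t_i^2$. Since $y\perp\bone$, we have $\|t\|^2\ge n(2\delta j)^2$. We may take $\kappa_P=e^{-2n\delta^2j^2}$.

\emph{Step 3: summation.} Summing \eqref{eq:cell} over the cells other than $\Omega$ bounds the left side of the statement by
\[
C\{ne^{-\delta^2/(4a)}+\cos^{n-2}(\delta/2)+e^{-2n\delta^2}\}Z_\Omega .
\]
This is at most $n^{-20}Z_\Omega$ when $c_0$ is small.
\end{proof}

For $y$ as in Lemma~\ref{lem:tail}, the integrands of $Z(y)$ and $\tilde Z(y)$ agree on $\Omega$. Hence $Z(0)$ and $\tilde Z(0)$ both equal $\{1+O(n^{-20})\}Z_\Omega$, and
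\begin{equation}\label{eq:cf}
\E_{\bpi_B}(e^{\ii y^\T z})=\tilde Z(y)/\tilde Z(0)+O(n^{-20}).
\end{equation}

\section{The covariance of a Gibbs strategy}\label{sec:cov}

Let $\nu_y$ have density proportional to $e^{-U}$, where $U(u)=(u-y)^\T Q(u-y)/2+\sum_iV(u_i)$. Its normalizing constant is $\tilde Z(y)$. Let $G_y$ be its covariance matrix, let $S_y=\diag\{\E_{\nu_y}V''(u_i)\}$, and put
\[
M=(Q+I)^{-1}=\bone\bone^\T/n+B(I+B)^{-1},\qquad m=\max_iM_{ii}\in[1/n,3a].
\]
Integration by parts gives $\E(\nabla U)=0$, $\E(\nabla U\,u^\T)=I$ and $\E(\nabla U\nabla U^\T)=Q+S_y$. Therefore
\begin{equation}\label{eq:CR}
\cov\{\nabla U-(Q+S_y)u\}=(Q+S_y)G_y(Q+S_y)-(Q+S_y).
\end{equation}
The left side is positive semidefinite, and $\nabla^2U\succeq M^{-1}$. Together with the Brascamp--Lieb inequality, this shows that
\begin{equation}\label{eq:sandwich}
(Q+S_y)^{-1}\preceq G_y\preceq M .
\end{equation}
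We also use the identities
\begin{equation}\label{eq:wood}
-\nabla^2\log\tilde Z(y)=Q-QG_yQ,\qquad Q-Q(Q+N)^{-1}Q=(B+\Pi N^{-1}\Pi)^\dagger\quad(N\succ0).
\end{equation}
The first follows by differentiation. The second is Woodbury's formula in an orthonormal basis of $\bone^\perp$.

We drop the subscript when $y=0$. Let $r_i=V'(u_i)-S_{ii}u_i$ and $R=\cov_\nu(r)$, and define
\begin{equation}\label{eq:Xi}
\Xi(B)=\Sigma_B^\dagger-B-\Pi S^{-1}\Pi .
\end{equation}
This symmetric matrix annihilates $\bone$. It is continuous in $B$, by dominated convergence for $S$.

\begin{lemma}\label{lem:cov}
We have $S_{ii}=1+M_{ii}+O(m^2)$, $\|R\|\le20m^2$, $R_{ii}\le20m^3$, and
\[
\Xi(B)=\Pi R\Pi+O(m^3).
\]
Consequently $\|\Xi(B)\|\le C_1m^2$ for an absolute constant $C_1$, and $\|\Xi(B)\|_F^2\le Cnm^5$.
\end{lemma}

\begin{proof}
\emph{Step 1: moments.} The measure $\nu$ is even. The Brascamp--Lieb inequality gives $\E u_i^2\le m$ and $\var(u_i^2)\le4m^2$, so $\E u_i^4\le5m^2$. By \eqref{eq:V}, $I\preceq S\preceq(1+2m)I$. Then \eqref{eq:sandwich} gives $M/(1+2m)\preceq G\preceq M$, and \eqref{eq:V} gives the expansion of $S_{ii}$.

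Next, $\E\{V''(u_i)-S_{ii}\}^2\le\E\{V''(u_i)-1\}^2\le20m^2$. Apply the Brascamp--Lieb inequality to $\sum_iw_ir_i$, using $M\preceq I$, to get $\|R\|\le20m^2$. Apply it to $r_i$ to get $R_{ii}\le20m^3$.

\emph{Step 2: the log-concave model.} Put $P=Q+S\succeq I$. Since $r=\nabla U-Pu$, equation \eqref{eq:CR} says that $G=P^{-1}+P^{-1}RP^{-1}$. For $X=P^{-1/2}RP^{-1/2}\succeq0$, we have $I-X\preceq(I+X)^{-1}\preceq I-X+X^2$. Thus $N=G^{-1}-Q$ satisfies
\[
S-R\preceq N\preceq S-R+RP^{-1}R .
\]
Also $I\preceq N\preceq S$ by \eqref{eq:sandwich}. It follows that $N^{-1}-S^{-1}=N^{-1}(S-N)S^{-1}=R+O(m^3)$. By \eqref{eq:wood}, the matrix $\tilde\Sigma=-\nabla^2\log\tilde Z(0)$ satisfies
\begin{equation}\label{eq:tilde}
\tilde\Sigma^\dagger=B+\Pi N^{-1}\Pi=B+\Pi S^{-1}\Pi+\Pi R\Pi+O(m^3).
\end{equation}

\emph{Step 3: comparison.} By \eqref{eq:HS}, $\Sigma_B=-\nabla^2Z(0)/Z(0)$. Since $\tilde Z$ is even,
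\[
\tilde\Sigma_{ij}=-\partial_i\partial_j\tilde Z(0)/\tilde Z(0)=\E_\nu\{1_{i=j}V''(u_i)-V'(u_i)V'(u_j)\}.
\]
The integrands of $\partial_i\partial_jZ(0)$ and $\partial_i\partial_j\tilde Z(0)$ agree on $\Omega$. Outside $\Omega$, the first contributes at most $n^{-20}Z_\Omega$, by Lemma~\ref{lem:tail} with $J=\{i,j\}$. The second contributes $O(n^{-10})Z_\Omega$ by the Cauchy--Schwarz inequality, because $\nu(\Omega^c)\le n^{-20}$, $|V'(x)|\le2|x|$ and $\E u_i^4\le5m^2$. The entries of $\Sigma_B-\tilde\Sigma$ are thus $O(n^{-10})$, and its norm is $O(n^{-9})$.

Both matrices annihilate $\bone$, and $\|\tilde\Sigma^\dagger\|\le\tr(B)+1\le n$. Hence $\Sigma_B^\dagger-\tilde\Sigma^\dagger=O(n^{-7})=O(m^3)$. With \eqref{eq:tilde}, this proves the formula for $\Xi(B)$. The Frobenius bound follows from $\|R\|_F^2\le\|R\|\tr(R)$.
\end{proof}

\section{Proofs of Lemma~\ref{lem:cert} and Theorems~\ref{thm:main} and~\ref{thm:gibbs}}

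\begin{proof}[Proof of Lemma~\ref{lem:cert}]
For every strategy, $\Sigma=\Sigma(\bpi)$ satisfies $\tr(\Pi D\Pi\Sigma)=\tr(D)$. Substituting the hypothesis into \eqref{eq:F} gives
\[
\frac{F(\bpi)-F(\bpi_B)}T=\rho\,\KL(\bpi\|\bpi_B)+\frac{1-\rho}2\Big\{\tr(\Sigma_B^\dagger\Sigma)-(n-1)-\log\frac{\det\Sigma}{\det\Sigma_B}\Big\},
\]
where the last term is absent if $\rho=1$. That term is nonnegative because $x-1-\log x\ge0$. The first term is positive unless $\bpi=\bpi_B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the self-consistent interaction.} Put $\eta=4C_1h^2$, and take $c_0$ so small that $3\eta\le h$. Let $\mathcal B$ be the compact convex set of symmetric $B$ with $B\bone=0$ and
\[
K+\eta\Pi\preceq B\preceq K+3\eta\Pi .
\]
Every such $B$ meets the assumptions of Section~\ref{sec:red}. Since $0\preceq(I+K)^{-1}-(I+B)^{-1}\preceq3\eta I$, it has $0\le M_{ii}-h_i\le3\eta$, and so $m\le2h$. Lemma~\ref{lem:cov} gives $\|\Xi(B)\|\le\eta$. The continuous map
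\[
B\longmapsto K+2\eta\Pi-(1-\rho)\,\Xi(B)
\]
therefore sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point. From now on $B$ denotes this point, and $\Xi=\Xi(B)$. By \eqref{eq:Xi},
\[
\rho B+(1-\rho)\Sigma_B^\dagger=B+(1-\rho)(\Pi S^{-1}\Pi+\Xi)=K+\Pi\{2\eta I+(1-\rho)S^{-1}\}\Pi .
\]
Lemma~\ref{lem:cert} shows that $\bpi^*=\bpi_B$. Using \eqref{eq:Xi} once more,
\begin{equation}\label{eq:rep}
\Sigma_*^\dagger=K+\Pi(2\eta I+S^{-1})\Pi+\rho\,\Xi .
\end{equation}
As $1/S_{ii}=1-h_i+O(h^2)$, this proves (2). In particular, $\|\Sigma_*\|\le5/4$.

\emph{Step 2: correction of the diagonal.} Put $\epsilon=\rho\eta$. For $\|x\|_\infty\le3\epsilon$, let
\[
\Delta_x=\Pi\,\diag(x)\,\Pi-\rho\,\Xi,\qquad \Gamma_x=(\Sigma_*^\dagger+\Delta_x)^\dagger .
\]
Then $\|\Delta_x\|\le4\epsilon$ and $\Gamma_x=\Sigma_*-\Sigma_*\Delta_x\Sigma_*+O(\epsilon^2)$. Since $\Sigma_*$ has unit diagonal,
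\[
x_i+(\Gamma_x)_{ii}-1=-\sum_{j\ne i}(\Sigma_*)_{ij}^2x_j+\rho(\Sigma_*\Xi\Sigma_*)_{ii}+O(\epsilon^2).
\]
Here $\sum_{j\neq i}(\Sigma_*)_{ij}^2=(\Sigma_*^2)_{ii}-1\le\|\Sigma_*\|-1\le1/4$. The right side is thus at most $3\epsilon/4+25\epsilon/16+O(\epsilon^2)\le3\epsilon$ in absolute value. Brouwer's theorem gives an $x$ for which $\Gamma_x$ has unit diagonal.

By \eqref{eq:rep}, this $\Gamma_x$ has the form \eqref{eq:gamma}, so it equals $\Gamma$. Hence $\|\Sigma_*^\dagger-\Gamma^\dagger\|\le4\epsilon$. Since $\Sigma_*^\dagger\succeq4\Pi/5$, we get $(1-5\epsilon)\Sigma_*^\dagger\preceq\Gamma^\dagger\preceq(1+5\epsilon)\Sigma_*^\dagger$. Inversion on $\bone^\perp$ completes the proof of (1).

\emph{Step 3: the free energy.} Replace $A$ by $tA$ with $0\le t\le1$, and denote the two solutions by $\Sigma_*(t)$ and $\Gamma(t)$. This does not increase $a$ or $h$. The minimum of \eqref{eq:F} is concave in $t$, with supergradient $T\,\tr\{K\Sigma_*(t)\}/2$. At $t=0$ it equals $F_0$, since CR maximizes both entropies. The minimum in Definition~\ref{def:gamma} is concave in $t$, with supergradient $\tr\{K\Gamma(t)\}$. At $t=0$ it equals $-(n-1)\log\{n/(n-1)\}$. By (1), the two nonnegative traces agree up to a factor $1+O(\rho h^2)$. Integration over $t$ proves (3).
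\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gibbs}]
The fixed point satisfies $\|B-K\|\le3\eta$. The strategy $\bpi_K$ is MFER at temperatures $(0,T)$, which give the same $K$ and $\Gamma$. Two applications of Theorem~\ref{thm:main}(1) compare $\Sigma_K$ with $\Sigma_*$.

Moreover, $\Sigma_K^\dagger$ has a representation \eqref{eq:rep} with $\rho=1$ and some remainder $\Xi'$. Both $\|\Xi\|_F^2$ and $\|\Xi'\|_F^2$ are $O(nh^5)$. The matrix $\Delta=\Sigma_*-\Sigma_K$ has zero diagonal and annihilates $\bone$, so $\tr(\Pi D\Pi\Delta)=0$ for all diagonal $D$. Therefore
\[
\tfrac{16}{25}\|\Delta\|_F^2\le\tr(\Sigma_K^\dagger\Delta\Sigma_*^\dagger\Delta)=\tr\{(\Sigma_K^\dagger-\Sigma_*^\dagger)\Delta\}=\tr\{(\Xi'-\rho\,\Xi)\Delta\},
\]
which gives $\|\Delta\|_F^2=O(nh^5)$. The sum of the two divergences equals
\[
-\tr\{(B-K)\Delta\}/2=(1-\rho)\,\tr(\Xi\Delta)/2=O(nh^5).\qedhere
\]
\end{proof}

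\section{Proofs of Theorems~\ref{thm:mse} and~\ref{thm:be}}

\begin{proof}[Proof of Theorem~\ref{thm:mse}]
Theorem~\ref{thm:main}(2) gives
\[
K+(1-h-Ch^2)\Pi\preceq\Sigma_*^\dagger\preceq K+(1+Ch^2)\Pi .
\]
Inversion on $\bone^\perp$ and \eqref{eq:mse} prove (1).

For $K=\beta H$, we have $\mathcal L(y)=\|y\|^2\{1-\beta R_0^2/(1+\beta)\}$, while CR has $y^\T\Sigma y=n\|y\|^2/(n-1)$. This gives the ratio. Now let $\beta\ge1$, so that $p/n\le\max_iH_{ii}\le2h$. By (1), a competing strategy has
\[
t:=\tr\{H\Sigma(\bpi)\}\le(1+2h)p/(1+\beta)\le p .
\]
Its trace on the range of $\Pi-H$ is $n-t$. Since $\sum_ih_i=1+p\beta/(1+\beta)$,
\[
\|\Sigma(\bpi)\|\ge\frac{n-t}{n-1-p}\ge1+\frac{1+p-t}n\ge1+\frac1n\sum_ih_i-2h^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:be}]
Scale $y$ so that $y^\T\Sigma_*y=1$, and put $\omega=\|y\|_\infty+\sqrt a$. We first bound the distance by $C\omega$, for which we may assume $\omega\le1$. Use the notation of Section~\ref{sec:cov} at the fixed point $B$. Since $\Sigma_*^\dagger=B+\Pi+O(h)$, the number $v=y^\T(I+B)^{-1}y$ equals $1+O(h)$.

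Let $\psi(t)=-\log\{\tilde Z(ty)/\tilde Z(0)\}$, and let $\bar u(t)$ be the mean of $\nu_{ty}$. Then $\psi(0)=\psi'(0)=0$ and $\bar u(0)=0$. By \eqref{eq:V}, $S_{ty}\preceq(1+\xi_t)I$, where $\xi_t=\min\{1,2m+2\|\bar u(t)\|_\infty^2\}$. Now \eqref{eq:sandwich} and \eqref{eq:wood} give
\begin{equation}\label{eq:psi}
0\le\psi''(t)-v=y^\T Q(M-G_{ty})Qy\le\xi_tv .
\end{equation}
Since $MQ=I-M$,
\[
\bar u'(t)=G_{ty}Qy=y-My-(M-G_{ty})Qy .
\]
We have $My=B(I+B)^{-1}y$, so the Cauchy--Schwarz inequality for the form $B$ gives $|(My)_i|\le(B_{ii}v)^{1/2}$. The same inequality for the form $M-G_{ty}$, with \eqref{eq:psi}, bounds each coordinate of the last term by $(mv)^{1/2}$. Hence $\|\bar u(t)\|_\infty\le C\omega|t|$.

By \eqref{eq:psi}, $\psi''\ge1/2$ and $|\psi''(t)-1|\le C\omega^2(1+t^2)$. With \eqref{eq:cf}, we obtain
\[
\big|\E_{\bpi^*}(e^{\ii ty^\T z})-e^{-t^2/2}\big|\le C\omega^2(t^2+t^4)e^{-t^2/4}+Cn^{-20}\qquad\text{for }|t|\le t_0=\delta/(2\omega).
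\]
The left side is also at most $t^2$, because $y^\T z$ has mean zero and variance one. We use this second bound for $|t|\le1/n$. Esseen's smoothing inequality \citep[Section~XVI.3]{feller} bounds the Kolmogorov distance by $C/t_0$ plus $C$ times the integral over $[-t_0,t_0]$ of the left side divided by $|t|$. As $\omega\ge n^{-1/2}$, the total is $O(\omega)$.

Finally, $y=e+Ke$ and $\|e\|^2+e^\T Ke=\mathcal L(y)\le2$. Hence $|(Ke)_i|\le(2a)^{1/2}$, and $\|y\|_\infty\le\sqrt2(\|e\|_\infty/\|e\|+\sqrt a)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}[Proof of part (1)]
Here $a=2/n$ and $h=3/(2n)$, so \eqref{eq:cond} holds for large $n$. At the fixed point $B$, we have $M_{ij}=(2+v_iv_j)/(2n)+O(n^{-2})$.

Let $\gamma$ be the centred Gaussian law with covariance $M$. The density $d\nu/d\gamma$ is proportional to $\exp[-\sum_i\{V(u_i)-u_i^2/2\}]$, and $0\le V(x)-x^2/2\le x^4/6$. Hence this density is $1+O(1/n)$ in $L^2(\gamma)$. By \eqref{eq:V} and Lemma~\ref{lem:cov},
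\[
r_i=(u_i^3-3M_{ii}u_i)/3+O(n^{-5/2})\quad\text{in }L^4(\gamma).
\]
The covariance formula for Hermite polynomials gives $R_{ij}=2M_{ij}^3/3+O(n^{-4})$. Thus
\[
\frac{v^\T Rv}n=\frac n3\cdot\frac{27-1}{8n^3}+O(n^{-3})=\frac{13}{12n^2}+O(n^{-3}).
\]
The linear functional $\chi(X)=v^\T Xv/n-\tr(X)/(n-1)$ vanishes on $\Pi D\Pi$ for every diagonal $D$. It satisfies $|\chi(X)|\le2\|X\|$ for symmetric $X$ with $X\bone=0$. By \eqref{eq:gamma}, \eqref{eq:rep} and Lemma~\ref{lem:cov},
\[
2\|\Sigma_*^\dagger-\Gamma^\dagger\|\ge\rho\,\chi(\Xi)=\rho\Big\{\frac{13}{12n^2}+O(n^{-3})\Big\}.
\]
For large $n$ this exceeds $2\rho h^2/5=9\rho/(10n^2)$.
\end{proof}

\begin{proof}[Proof of part (2)]
Divide the units into two regions, each with $N$ strata of size $k$. Let $s_g$ be the sum of $z$ over stratum $g$, which is an odd integer. Let $x$ be the sum of $z$ over the first region. Let $U$ be the sum of the squared deviations of the $s_g$ from their regional means.

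Write $\Pi=P_1+P_2+P_3$ for the orthogonal projections onto the contrasts within strata, between strata within regions, and between regions. Then $z^\T P_2z=U/k$ and $z^\T P_3z=4x^2/n$. With $\kappa=(1-\rho)/\rho$, put
\[
B=bkP_2+2\kappa P_3,\qquad \bpi_B(z)\propto\exp(-bU/2-4\kappa x^2/n).
\]
By symmetry, $\Sigma_B=\lambda_1P_1+\lambda_2P_2+\lambda_3P_3$. We show that parity keeps the regional mean $x/N$ away from zero, as in the pinning of a discrete Gaussian interface. We then find a $K$ for which $\bpi_B$ is MFER. Throughout, $C_2$ is taken large.

\emph{Step 1: the normalizing constant.} Put $\epsilon=\exp\{-\pi^2/(2b)\}$ and $\theta_b(t)=\sum_{s\text{ odd}}e^{-b(s-t)^2/2}$. Poisson summation gives
\[
\theta_b(t)=\{\pi/(2b)\}^{1/2}\sum_{j\in\mathbb Z}\epsilon^{j^2}\cos\{\pi j(t-1)\}.
\]
For every $b\le1$, the maximum $\theta_b(1)$ therefore lies between $\{\pi/(2b)\}^{1/2}$ and twice that value. For $|t|\le1/2$ the terms $j=\pm1$ are nonpositive, so $\theta_b(t)\le(1-\epsilon)\theta_b(1)$.

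Let $q$ be the probability mass function of a sum of $k$ independent signs. From $q(s+2)/q(s)=(k-s)/(k+s+2)$ we get $q(1)(1-s^2/k)\le q(s)\le q(1)$ for odd $s$. Put $\zeta=q(1)\theta_b(1)$ and
\[
f_b(t)=\sum_sq(s)e^{-b(s-t)^2/2},\qquad
w_b(x)=\sum_{s_1+\cdots+s_N=x}\ \prod_{g=1}^Nq(s_g)e^{-b(s_g-x/N)^2/2}.
\]
Then $w_b(x)\le f_b(x/N)^N$. Under $\bpi_B$, the value $x$ has probability $w_b(x)^2e^{-4\kappa x^2/n}/Z_0$, where $Z_0$ is the normalizing constant.

We have $\sum_g(s_g-x/N)^2\le\sum_g(s_g-1)^2$ and $2x^2/n\le\sum_gs_g^2/k$, with sums over the first region. Since $1+\kappa=1/\rho$,
\[
\sum_xw_b(x)e^{-2\kappa x^2/n}\ge\Big\{\sum_sq(s)e^{-b(s-1)^2/2-\kappa s^2/k}\Big\}^N
\ge\Big\{\zeta\Big(1-\frac C{\rho bk}\Big)\Big\}^N .
\]
The condition on $k$ gives $\rho bk\ge C_2b/\epsilon^2\ge C_2/\epsilon$. As $x$ takes at most $n$ values, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:Z0}
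Z_0\ge n^{-1}\{\zeta(1-\epsilon/2)\}^{2N}.
\end{equation}

\emph{Step 2: two unlikely events.} For $|t|\le1/2$ we have $f_b(t)\le(1-\epsilon)\zeta$. For $|t|\ge k/8$ we have $f_b(t)\le\zeta/2$. Indeed, $q(s)\le q(1)/4$ when $|s|\ge k/16$, and the remaining terms sum to at most $q(1)k\exp(-bk^2/512)\le\zeta/4$. By \eqref{eq:Z0},
\[
\mathrm{pr}(|x|\le N/2\text{ or }|x|\ge n/16)\le n^2\Big(\frac{1-\epsilon}{1-\epsilon/2}\Big)^{2N}\le n^2e^{-\epsilon N}\le\frac18 .
\]
The last step uses $\epsilon\ge k^{-1/2}\ge N^{-1/4}$ and $n\le2N^{3/2}$.

If $U\le N/(32b)$, then $e^{-bU/2}\le e^Ne^{-64bU/2}$. Moreover $f_{64b}(t)\le q(1)\theta_{64b}(1)\le\zeta/4$ for all $t$. By \eqref{eq:Z0} again,
\[
\mathrm{pr}\{U\le N/(32b)\}\le n^2(e/4)^N\le1/8 .
\]

\emph{Step 3: the eigenvalues.} We have $\lambda_3=4\E(x^2)/n$, with $4x^2/n\le n$, and $k\lambda_2=\E(U)/(2N-2)$. Step~2 gives
\[
1\le\frac n{8k^2}\le\lambda_3\le\frac n4,\qquad k\lambda_2\ge\frac1{128b}.
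\]
The mean energy of a Gibbs law exceeds the minimum energy by at most the logarithm of the number of states. An allocation with $s_g=1$ in one region and $s_g=-1$ in the other has energy $\kappa n/k^2\le n/4$. Hence $b\,\E(U)/2\le n/4+n\log2\le n$, and $(2N-2)\lambda_2\le2n/(bk)\le n/4$. Since $\tr(\Sigma_B)=n$, we conclude that $\lambda_1\ge1/2$.

\emph{Step 4: the imbalance measure.} Define $K=\rho B+(1-\rho)(\Sigma_B^\dagger-\lambda_1^{-1}\Pi)$, that is,
\[
K=\{\rho bk+(1-\rho)(\lambda_2^{-1}-\lambda_1^{-1})\}P_2+(1-\rho)(2+\lambda_3^{-1}-\lambda_1^{-1})P_3 .
\]
The two coefficients lie in $[0,129bk]$ and $[0,3]$. The diagonal entries of $P_2$ and $P_3$ are at most $1/k$ and $1/n$. Hence $K\succeq0$ and $a\le129b+4/n\le130b$. By Lemma~\ref{lem:cert}, $\bpi_B$ is MFER for this $K$. The range of $P_3$ is spanned by a vector in $\mathcal Z$, and its eigenvalue is $\lambda_3\ge n/(8k^2)$.
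\end{proof}

\end{document}
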